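# Imitation with unequal inertia in zero-sum and cyclic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Members of infinite populations play a game in discrete rounds. Now and then an individual observes one other member of her population and copies his strategy with a probability proportional to his payoff. If all members of a population update equally often, this is known to lead away from mixed equilibria. We let them update with different probabilities. In every game equivalent to a zero-sum polymatrix game, any such difference within each population makes play converge to a Nash equilibrium from every completely mixed initial state, provided that the probabilities are scaled by a sufficiently small constant. With small probabilities spread over sufficiently many orders of magnitude, the same holds in cyclic games with two strategies and any number of players, such as Jordan's game, and in all nearby games. We also determine which regular equilibria are locally stable for some distribution of inertia. In a bimatrix game they are exactly those at which the Jacobian of the replicator dynamics has no positive real eigenvalue.

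**Key words:** Imitation – Inertia – Mixed equilibrium – Replicator dynamics – Stable games – Uncoupled dynamics

**JEL-classification:** C72, C73

## 1 Introduction

Can individuals who know almost nothing about a game come to play a mixed equilibrium by imitating each other? The usual answer is negative. Proportional imitation generates the replicator dynamics (Schlag, 1998), under which no mixed equilibrium of an asymmetric game is asymptotically stable (Ritzberger and Weibull, 1995). In zero-sum games with a completely mixed equilibrium these dynamics have a constant of motion, and their discrete time versions drift to the boundary (see Bailey and Piliouras, 2018).

Hofbauer and Schlag (2000) took up the question for cyclic $2\times2$ games. Under the *Proportional Observation Rule*, which uses a single observation, they find that play approaches the boundary. With two or more observations and enough inertia it cycles close to the equilibrium. But it does not converge, since in discrete time the equilibrium repels under every aggregate monotone dynamics.

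Later work has obtained convergence by giving more to the individual. Optimistic multiplicative weights converge in zero-sum games (Daskalakis and Panageas, 2019; Hadiji and Sachs, 2026), but a player has to see and store the payoffs of all her strategies. Anticipatory and other higher-order dynamics pass the payoff vector through a filter. They can stabilize mixed equilibria locally (Shamma and Arslan, 2005; Toonsi and Shamma, 2025). For higher-order replicator dynamics with a strictly passive filter, Abdelraouf et al. (2026a) prove local convergence to isolated interior equilibria of stable games. They obtain global convergence when the payoff matrix is symmetric.

We give nothing more to the individual. She uses the Proportional Observation Rule, sees one realized payoff, and remembers only her current strategy. Time remains discrete and no parameter changes during play. We only drop the assumption that all members of a population update with the same probability. This has three consequences.

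The first is our main result (Theorem 1). Take any game that is equivalent to a two-person or polymatrix zero-sum game. It may have any number of strategies and may be degenerate. Suppose that each population contains at least two levels of inertia, however close they are and however rare one of them is. If all updating probabilities are multiplied by a small enough constant, then play converges to a Nash equilibrium from every completely mixed initial state. The same is true in every stable game, in the sense of Hofbauer and Sandholm (2009), that has a quasi-strict equilibrium. How small the constant must be depends on the game and on the distribution of inertia.

Second, for an arbitrary game we characterize the regular equilibria that are locally stable under some distribution of inertia (Theorem 2). For bimatrix games the condition is that the linearized replicator dynamics have no positive real eigenvalue. So oscillatory instability can always be removed. An example is the game of Shapley (1964), in which fictitious play fails.

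Third, we consider cyclic games with two strategies and any number of players. These include the three-player matching pennies game of Jordan (1993). Hart and Mas-Colell (2003) showed that no smooth uncoupled differential equation for the strategy frequencies makes the equilibrium a hyperbolic attractor in all games near this one. We show that if updating probabilities are small and widely spread, the equilibrium is exponentially stable and attracts all completely mixed states, throughout a neighborhood of any cyclic game (Theorem 3).

None of this contradicts the negative results, because strategy frequencies no longer determine their own future. While a strategy earns more than average, it becomes overrepresented among the quick individuals. As its advantage fades, they fall back toward the population average faster than the slow ones catch up. Its frequency therefore turns down before its advantage has vanished. The population behaves as if it anticipated the change, although none of its members does.

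The idea that unequal adaptation rates damp oscillations is due to Masuda (2008), following Masuda and Konno (2006). For a continuous time imitation model with two rates, Masuda proves local stability in the symmetric Rock–Scissors–Paper game and gives simulations for other cases. This is the closest earlier work. Leslie and Collins (2003) obtain convergence to perturbed equilibria in the games of Jordan and Shapley by giving each smoothed best-responding player her own time scale. In our model it is the differences within a population that matter. Related effects of memory are known for fractional differential equations, both for linear stability (Matignon, 1996) and for logarithmic Lyapunov functions (Vargas-De-León, 2015). The instability half of Theorem 2 parallels Theorem 2 of Abdelraouf et al. (2026b), who show that a positive real eigenvalue cannot be overcome by a stable payoff filter.

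Section 2 sets up the model. Section 3 introduces stable games and derives the basic identity in continuous time. Section 4 proves the main result. Section 5 treats local stability in general games, and Section 6 global convergence in cyclic games. Section 7 concludes, and the appendix proves an estimate used in Sections 5 and 6.

## 2 Types and updating

There are $K\ge1$ infinite populations. Population $k$ has a finite strategy set $S^k$. Let $S$ be the disjoint union of these sets and let $X=\prod_k\Delta(S^k)\subset\mathbb R^S$. We write $|\cdot|$ for the maximum norm.

Realized payoffs are normalized to lie in $[0,1]$. When the frequencies are $x\in X$, strategy $i$ has expected payoff $\pi_i(x)$. We assume that $\pi_i$ is continuously differentiable near $X$ and that
$$0<\beta\le\pi_i(x)\le1\qquad(x\in X).$$
The main example is random matching to play a normal form game with payoffs in $(0,1)$. Up to normalization, this is the setting of Hofbauer and Schlag (2000) when $K=2$. The average payoff in population $k$ is $\bar\pi^k=\sum_{i\in S^k}x_i\pi_i$, and the *excess payoff* of $i\in S^k$ is $r_i=\pi_i-\bar\pi^k$.

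Each individual has a fixed *type* $m\in\{1,\dots,N\}$. Type $m$ makes up a share $\mu_m^k>0$ of population $k$, and its members update between rounds with probability $\gamma_m^k\in(0,1]$. Types affect neither payoffs nor sampling. In formulas that concern a strategy $i\in S^k$ we omit the superscript $k$.

Let $x^m\in X$ list the strategy frequencies within type $m$, so that $x_i=\sum_m\mu_mx_i^m$. A *state* is a vector $\mathbf x=(x^1,\dots,x^N)\in X^N$.

An updating individual follows the Proportional Observation Rule (Schlag, 1999). She samples one member of her population at random and adopts his strategy with probability equal to his payoff. Thus she adopts $i$ with probability $x_i\pi_i$, and adopts some strategy with probability $\bar\pi$. Writing $\Delta$ for the change from one round to the next, we obtain
$$\Delta x_i^m=\gamma_m\,(x_i\pi_i-x_i^m\bar\pi).\tag{1}$$
Equivalently,
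$$\Delta x_i^m=\gamma_m\bar\pi\,\big(T_i(x)-x_i^m\big),\qquad T_i(x)=\frac{x_i\pi_i(x)}{\bar\pi(x)}.\tag{2}$$
Averaging (1) over types gives
$$\Delta x_i=\Big(\sum_m\mu_m\gamma_m\Big)x_ir_i-\bar\pi\,\mathrm{Cov}_\mu(\gamma_m,x_i^m).\tag{3}$$
With equal inertia the covariance vanishes, and (3) is the discrete replicator dynamics.

Every Nash equilibrium $E$ gives a rest point $\mathbf E=(E,\dots,E)$. The equilibrium is *quasi-strict* if it uses all pure best replies. It is *regular* if the Jacobian $J$ of the replicator vector field $(x_ir_i)_{i\in S}$ at $E$ is invertible. All derivatives are taken on the affine hull of $X$. For each unused strategy $j$ the number $r_j(E)$ is an eigenvalue of $J$, so regular equilibria are quasi-strict.

A trajectory is *interior* if $x_i(0)>0$ for all $i$. Then all $x_i^m(t)$ are positive for $t\ge1$. In the long run no type falls far behind its population.

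**Lemma 1** *Let $\bar\gamma$ be the largest updating probability. Along every interior trajectory, $x_i^m/x_i\ge\beta\gamma_m/(3\bar\gamma)$ for all $i$, all $m$ and all sufficiently large $t$.*

*Proof.* By (1), $x_i(t+1)\le(1+\bar\gamma)x_i(t)$ and $x_i^m(t+1)\ge(1-\bar\gamma)x_i^m(t)+\beta\gamma_mx_i(t)$. Hence $q=x_i^m/x_i$ satisfies
$$q(t+1)\ge\frac{(1-\bar\gamma)q(t)+\beta\gamma_m}{1+\bar\gamma}.$$
The right side is a nondecreasing contraction with fixed point $\beta\gamma_m/(2\bar\gamma)$. $\square$

## 3 Stable games and the continuous time limit

We call the game *stable* if there are weights $w^k>0$ such that
$$\sum_kw^k\sum_{i\in S^k}(x_i-y_i)\big(\pi_i(x)-\pi_i(y)\big)\le0\qquad\text{for all }x,y\in X.$$
Apart from the weights, this is the definition of Hofbauer and Sandholm (2009). In terms of excess payoffs it reads
$$\sum_{i\in S}w\,y_i\,r_i(x)\ \ge\ -\sum_{i\in S}w\,x_i\,r_i(y).\tag{4}$$

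A normal form game with payoff functions $u^k$ is *equivalent to a zero-sum polymatrix game* if, for all pure profiles $s$,
$$w^ku^k(s)=\sum_{l\ne k}a^{kl}(s^k,s^l)+b^k(s^{-k}),\qquad a^{kl}(i,j)=-a^{lk}(j,i),\tag{5}$$
with positive weights $w^k$ and arbitrary functions $b^k$. This class contains all two-person constant-sum games and all cyclic $2\times2$ games. The following fact is standard.

**Proposition 1** *A game of the form (5) satisfies (4) with equality and has a quasi-strict equilibrium.*

*Proof.* The first claim follows from the antisymmetry in (5). For the second, consider the skew-symmetric matrix $G(s,s')=\sum_{k\ne l}a^{kl}(s^k,s'^l)$, indexed by pure profiles. By the theorem of Tucker (1956) on skew-symmetric matrices, there is a probability vector $\sigma$ with $G\sigma\le0$ such that $(G\sigma)_s=0$ if and only if $\sigma_s>0$. Let $E$ consist of the marginals of $\sigma$. Then $(G\sigma)_s$ differs from $\sum_kw^k\pi_{s^k}(E)$ by a constant. So the support of $\sigma$ is exactly the set of profiles of best replies to $E$, and $E$ is a quasi-strict equilibrium. $\square$

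Put $h_i^m=x_i/x_i^m-1$. Then (1) becomes
$$\frac{\Delta x_i^m}{x_i^m}=\gamma_m\,(r_i+\pi_ih_i^m).\tag{6}$$
The numbers $h_i^m/(1+h_i^m)=1-x_i^m/x_i$ average to zero over types. Therefore
$$D_i:=\sum_m\mu_mh_i^m=\sum_m\mu_m\frac{(h_i^m)^2}{1+h_i^m}\ \ge0.\tag{7}$$
So $D_i$ measures how much the types disagree about strategy $i$. For $y\in X$ define
$$L_i=\sum_m\frac{\mu_m}{\gamma_m}\log x_i^m,\qquad\Phi_y=\sum_{i:\,y_i>0}w\,y_iL_i.$$
The function $\Phi_y:X^N\to[-\infty,0]$ is continuous. By Gibbs' inequality its only maximizer is $(y,\dots,y)$.

For a moment replace $\Delta$ in (1) by a time derivative. Then (6) and (7) give the exact identity
$$\dot L_i=r_i+\pi_iD_i.\tag{8}$$
If $E$ is an equilibrium of a stable game, (4) yields $\dot\Phi_E\ge\sum_iwE_i\pi_iD_i$. With a single type, $D_i=0$, and for a completely mixed equilibrium of a game (5) we recover the classical constant of motion (Hofbauer and Sigmund, 1998). With several types, any disagreement about an equilibrium strategy makes $\Phi_E$ increase. Moreover, types with different speeds cannot go on agreeing about a strategy whose frequency is changing.

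The derivation of (8) uses the fact that an individual ignores her own payoff. It is for this reason that the inflow to strategy $i$ in (1) does not depend on the composition of the type.

## 4 The discrete time dynamics in stable games

**Theorem 1** *Consider a stable game with a quasi-strict equilibrium, for instance any game equivalent to a zero-sum polymatrix game. Fix the shares $\mu_m^k$ and numbers $c_m^k\in(0,1]$ such that, in each population $k$, the $c_m^k$ are not all equal. Then there is $\gamma_0>0$ with the following property. If $\gamma_m^k=\gamma c_m^k$ with $0<\gamma\le\gamma_0$, then every interior trajectory of (1) converges to a state $(y,\dots,y)$ where $y$ is a Nash equilibrium. If the game has a regular equilibrium, the convergence is geometric.*

In discrete time the concavity of the logarithm subtracts a term of order $\gamma r_i^2$ from (8). This is the loss that drives a homogeneous population to the boundary. The gain $D_i$ does not cover it in every round, since the types may agree while $r_i\ne0$. In such a round, however, they begin to separate. We record this by a cross term, as one does for a damped oscillator (cf. Malisoff and Mazenc, 2009).

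*Proof.* Number the types so that $c_1^k>c_2^k$ for every $k$. Let $E$ be a quasi-strict equilibrium with support $A\subset S$, and put
$$R^2=\sum_{i\in A}r_i^2,\qquad H^2=\sum_{i\in A}\sum_m(h_i^m)^2,\qquad Q=\sum_{j\notin A}x_j.$$
The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend on the game, on $E$, on the shares and on the $c_m^k$, but not on $\gamma$ or on the trajectory. The same applies to $O(\cdot)$ and to the phrase "for small $\gamma$".

By Lemma 1 and $x_i\ge\mu_mx_i^m$, we may discard finitely many rounds and assume $\kappa\le1+h_i^m\le C$. In particular $R,H,Q\le C$. For small $\gamma$, (6) gives
$$\Delta\log x_i^m=\gamma_m(r_i+\pi_ih_i^m)+O\big(\gamma^2(R^2+H^2)\big),\qquad i\in A.\tag{9}$$

*Step 1: the logarithmic term.* Let $y\in X$ have support $A$. From (9), (7) and (4),
$$\Delta\Phi_y\ge-\sum_{j\in S}w\,x_jr_j(y)+\beta\sum_{i\in A}w\,y_iD_i-C\gamma(R^2+H^2).\tag{10}$$
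For $y=E$, the first term is at least $\kappa Q$ by quasi-strictness, and the second is at least $\kappa H^2$ by (7). So for small $\gamma$,
$$\Delta\Phi_E\ge\kappa_1(Q+H^2)-C_1\gamma R^2.\tag{11}$$

*Step 2: the cross term.* Put $\nu_i=\log(x_i^1/x_i^2)$ and $W=\sum_{i\in A}r_i\nu_i$. For $i\in A$ we have $|\nu_i|\le CH$ and, by (9),
$$\Delta\nu_i=\gamma(c_1-c_2)r_i+O(\gamma H+\gamma^2R).$$
By (6), $|\Delta x_i|\le C\gamma(R+H)$ for $i\in A$. By (1), $|\Delta x_j|\le\gamma x_j$ for $j\notin A$. As $r_i$ is Lipschitz, it follows that $|\Delta r_i|\le C\gamma(R+H+Q)$. Hence
$$\Delta W=\sum_{i\in A}\big[r_i\,\Delta\nu_i+(\nu_i+\Delta\nu_i)\,\Delta r_i\big]\ge\kappa\gamma R^2-C\gamma(R+H+Q)(H+\gamma R).$$
Now use $Q(H+\gamma R)\le CQ$, and $RH\le\varepsilon R^2+H^2/(4\varepsilon)$ with a small fixed $\varepsilon$. For small $\gamma$ we obtain
$$\Delta W\ge\kappa_2\gamma R^2-C_2\gamma(Q+H^2).\tag{12}$$

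*Step 3: a Lyapunov function.* Let
$$V=\Phi_E+\frac{C_1+1}{\kappa_2}\,W.$$
By (11) and (12), for small $\gamma$,
$$\Delta V\ge\gamma\,(R^2+H^2+Q).\tag{13}$$
This fixes $\gamma_0$. Since $\Phi_E\le0$ and $W$ is bounded, (13) implies
$$\sum_t(R^2+H^2+Q)<\infty.\tag{14}$$
It also shows that $\Phi_E$ is bounded below along the trajectory. So the $x_i^m$ with $i\in A$ stay away from zero.

*Step 4: convergence.* Let $y$ be a limit point of $x(t)$. By Step 3, $y$ has support $A$, $r_i(y)=0$ for $i\in A$, and $(y,\dots,y)$ is a limit point of $\mathbf x(t)$. For this $y$, (10) gives
$$\Delta\Phi_y\ge-C(R^2+H^2+Q).$$
By (14) the decreases of $\Phi_y$ are summable. As $\Phi_y$ is bounded above, it converges. Its limit must be its value at $(y,\dots,y)$, which is its unique maximizer. Hence $\mathbf x(t)\to(y,\dots,y)$.

Suppose that $r_j(y)>0$ for some $j\notin A$. By (1), the positive quantity $\sum_m\mu_mx_j^m/\gamma_m$ has increment $x_jr_j$, so it eventually increases. But it tends to zero. This contradiction shows that $y$ is a Nash equilibrium.

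*Step 5: the rate.* The equilibria of a stable game form a convex set (Hofbauer and Sandholm, 2009), and a regular equilibrium is isolated. So if there is a regular equilibrium, it equals both $E$ and $y$. Since $J$ is invertible, near $E$ we have
$$|x-E|\le C\max_i|x_ir_i|\le C(R+Q).$$
Thus $|x^m-E|\le C(R+H+Q)$. Expanding the logarithm gives
$$\sum_{i\in A\cap S^k}E_i\log\frac{E_i}{x_i^m}\le C\big(Q+|x^m-E|^2\big).$$
Also $|W|\le CRH$. Therefore the gap $g=V(\mathbf E)-V$ is eventually at most $(C/\gamma)(R^2+H^2+Q)$. By (13) it then shrinks by a fixed factor in each round. Since $V$ increases to $V(\mathbf E)$, we also have $g\ge\Delta V\ge\gamma(R^2+H^2+Q)$. So $R$, $H$, $Q$ and $|x^m-E|$ tend to zero geometrically. $\square$

Unequal inertia is essential here. If $N=1$ and $E$ is a completely mixed equilibrium of a game (5), then $\log(1+u)\le u$ gives $\Delta\Phi_E\le0$. No nonconstant trajectory can then converge to $E$, however small $\gamma$ is.

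## 5 Behavior near an equilibrium

Outside the class of stable games a slight difference in inertia need not suffice. We therefore consider the widely spread updating probabilities
$$\gamma_m^k=\gamma\,2^{-m},\qquad m=1,\dots,N,\quad0<\gamma\le1.\tag{15}$$
As in the theory of singular perturbations, we eliminate the fast variables one at a time.

### 5.1 The response of the quick types

Let $M_m$ be the linear map that multiplies the coordinates of population $k$ by $\mu_m^k$. For $0\le m\le N$ put
$$\Lambda_m=\sum_{n\le m}M_n,\qquad Y_m=\sum_{n>m}M_nx^n.$$
If the types slower than $m$ were frozen with $Y_m=Y$, the others would be at rest when they all play a solution $z$ of
$$z=T(Y+\Lambda_mz).\tag{16}$$

Fix a Nash equilibrium $E$. Suppose that for each $m<N$ we have chosen a solution $z=U_m(Y)$ of (16) on some domain. Given a state, put $z_m=U_m(Y_m)$ for $m<N$, and $z_N=E$. Note that $z_0=T(x)$.

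For $m\ge1$, the point $z_m$ also solves equation (16) of level $m-1$ with $Y=Y_m+M_mz_m$. We call the state *admissible* if all $z_m$ are defined and
$$z_m=U_{m-1}(Y_m+M_mz_m),\qquad m=1,\dots,N.\tag{17}$$
For admissible states define
$$\mathcal E=\max_{1\le m\le N}\sqrt{\gamma_m}\,|x^m-z_m|.$$

**Lemma 2** *Assume (15). Suppose that every $U_m$ has Lipschitz constant $B$, that all shares are at most $\varepsilon$, and that $20B\varepsilon\le\beta$. Then every admissible state satisfies $\max_m|x^m-E|\le4\mathcal E/\sqrt{\gamma_N}$. If $\mathbf x(t)$ and $\mathbf x(t+1)$ are admissible, then*
$$\mathcal E(t+1)\le(1-\beta\gamma_N/2)\,\mathcal E(t).$$

The proof is in the appendix.

### 5.2 The equilibria that can be learned

An *increasing path* is a family of linear maps $\Lambda(s)$, $0\le s\le1$, where $\Lambda(s)$ multiplies the coordinates of population $k$ by a number $\lambda^k(s)$ that rises continuously and strictly from $0$ to $1$.

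**Theorem 2** *Let $E$ be a regular equilibrium of any game as in Section 2.*

1. *If $I-\Lambda(s)DT(E)$ is invertible all along some increasing path, then there are $N$ and shares $\mu_m^k$ such that $\mathbf E$ is locally exponentially stable under (15), for every $\gamma\in(0,1]$.*
2. *If there is no such path, then $\mathbf E$ is unstable for every number of types, all shares and all updating probabilities.*

One may think of $\lambda^k(s)$ as the part of population $k$ that has been set free to adjust. The condition says that everybody can be set free gradually without making the adjustment problem singular.

*Proof.* 1. Choose $B$ strictly larger than the maximum of $\|DT(E)(I-\Lambda(s)DT(E))^{-1}\|$ along the path. Choose $0=s_0<\dots<s_N=1$ so that all the shares $\mu_m^k=\lambda^k(s_m)-\lambda^k(s_{m-1})$ are at most $\beta/(20B)$. Then $\Lambda_m=\Lambda(s_m)$.

By the implicit function theorem, for $Y$ near $(I-\Lambda_m)E$ equation (16) has a unique solution $U_m(Y)$ near $E$ in the affine hull of $X$. Its derivative at $(I-\Lambda_m)E$ is $DT(E)(I-\Lambda_mDT(E))^{-1}$. So $U_m$ has Lipschitz constant $B$ on a small ball. By local uniqueness, all states near $\mathbf E$ are admissible. There $\mathcal E$ is Lipschitz, and it vanishes at $\mathbf E$. Lemma 2 now gives exponential stability.

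2. Take any types and write $v^k=\bar\pi^k(E)$. By (2), the linearization at $\mathbf E$ is
$$\Delta\xi_i^m=\gamma_mv\,\big((DT(E)\xi)_i-\xi_i^m\big),\qquad\xi=\sum_mM_m\xi^m.\tag{18}$$
As $\zeta$ falls from $\infty$ to $0$, the numbers
$$\lambda^k=\sum_m\mu_m^k\,\frac{\gamma_m^kv^k}{\zeta+\gamma_m^kv^k}$$
trace out an increasing path. Hence for some $\zeta$ there is $\xi\ne0$ with $\xi=\Lambda DT(E)\xi$. Clearly $\zeta<\infty$. Also $\zeta>0$, because $DT(E)-I$ is obtained from $J$ by dividing the rows of population $k$ by $v^k$, and so is invertible. Put
$$\xi_i^m=\frac{\gamma_mv}{\zeta+\gamma_mv}\,(DT(E)\xi)_i.$$
Then $\sum_mM_m\xi^m=\xi$, and (18) gives $\Delta\xi^m=\zeta\xi^m$. So $1+\zeta>1$ is an eigenvalue of the linearized map.

For an unused strategy $j$ we have $(DT(E)\xi)_j=\xi_j\pi_j(E)/v$ and $\pi_j(E)<v$. This forces $\xi_j=0$ and $\xi_j^m=0$. The eigenvector is thus tangent to the invariant face of $X^N$ that has $\mathbf E$ in its relative interior. Hence $\mathbf E$ is unstable within that face. $\square$

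**Corollary 1** *If $J$ has no positive real eigenvalue, then the regular equilibrium $E$ is locally exponentially stable for some distribution of inertia. In a bimatrix game, if $J$ has a positive real eigenvalue, then $E$ is unstable for every distribution of inertia.*

*Proof.* For $s>0$ put $\psi^k=v^k(1/\lambda^k-1)$, and let $\Psi$ multiply the coordinates of population $k$ by $\psi^k$. Then $I-\Lambda DT(E)$ is singular if and only if $\Psi-J$ is. Along an increasing path each $\psi^k$ falls from $\infty$ to $0$. The path on which all $\psi^k$ are equal proves the first claim.

Now let the game be a bimatrix game, and let $(\xi,\eta)$ be an eigenvector of $J$ with eigenvalue $\sigma>0$, split according to the two populations. It vanishes on the unused strategies. On the face spanned by the support of $E$, the two diagonal blocks of $J$ are zero. Hence $(\sigma\xi,\psi^1\eta)$ lies in the kernel of $\Psi-J$ whenever $\psi^1\psi^2=\sigma^2$. Every increasing path meets this curve. $\square$

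In Shapley's game each player has three strategies. Player 1 receives a bonus $b>0$ if $i=j$, and player 2 receives it if $j=i+1$ modulo 3. At the unique equilibrium, $J^2$ has the eigenvalues $(b/3)^2e^{\pm2\pi\mathrm i/3}$. So $J$ has no real eigenvalue, and sufficiently unequal imitators learn the equilibrium from all nearby states.

## 6 Cyclic games with many players

Consider a normal form game with $K\ge2$ players and payoffs in $(0,1)$, in which player $k$ has two strategies $k1$ and $k2$. We call it *cyclic* if it has no pure equilibrium and the payoff of each player $k$ depends only on her own strategy and on that of player $k-1$ (modulo $K$). For $K=2$ these are the games of Hofbauer and Schlag (2000). Jordan's game is an example with $K=3$.

In a cyclic game no strategy is a best reply to both strategies of the predecessor. Otherwise, following best replies around the cycle from that strategy would produce a pure equilibrium. So each player strictly prefers either always to match her predecessor or always to mismatch her, and the number of mismatchers is odd. It follows that there is a unique equilibrium and that it is completely mixed.

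Use the $x_{k1}$ as coordinates on $X$, and put
$$P_{kl}(x)=\frac{\partial}{\partial x_{l1}}\log\frac{\pi_{k1}(x)}{\pi_{k2}(x)}.$$
In a cyclic game only the entries $P_{k,k-1}$ are nonzero. Each has constant sign on $X$, because $\pi_{k1}/\pi_{k2}$ is a nonconstant ratio of positive affine functions of one variable. The sign is negative exactly for the mismatchers, so
$$\prod_kP_{k,k-1}(x)<0\qquad(x\in X).\tag{19}$$
At the equilibrium, $J$ is $P$ with its rows multiplied by positive numbers. Hence the equilibrium is regular.

**Theorem 3** *For every cyclic game $\Gamma$ there are $N_0$, $\gamma_0>0$ and a neighborhood $\mathcal N$ of $\Gamma$, among all normal form games with the same strategy sets, with the following property. Let each population consist of $N\ge N_0$ types of equal size, with updating probabilities (15) and $\gamma\le\gamma_0$. Then every game in $\mathcal N$ has a unique Nash equilibrium $E$, and $\mathbf E$ is exponentially stable and attracts every interior trajectory.*

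The difficulty lies at the boundary. Imitation cannot revive an extinct strategy, and the response of the quick types becomes arbitrarily sensitive when a strategy is almost extinct among the slow ones. We show that the slowest type eventually keeps every strategy at a frequency bounded below independently of $N$. We then show that the sensitivity is at most of order $\sqrt N$, which is enough for Lemma 2.

Throughout, $\beta$ is a common lower bound for the payoffs of the games in $\mathcal N$. We shrink $\mathcal N$ finitely many times, independently of $N$ and $\gamma$.

### 6.1 Behavior near the boundary

**Lemma 3** *There are $\delta>0$, $N_0$, $\gamma_0$ and $\mathcal N$ such that, for the populations and games of Theorem 3, every interior trajectory satisfies $x_i^N(t)\ge\delta$ for all $i$ and all large $t$.*

*Proof.* We first claim that there are $\eta\in(0,1)$ and $\mathcal N$ with the following property. If over some finite set of rounds every $r_i$ has average at most $\eta$, then every $x_i$ has average at least $\eta$.

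Suppose not. Average the distributions of pure profiles over the rounds in question, and pass to a limit as $\eta\to0$ and the game tends to $\Gamma$. This gives a distribution over the profiles of $\Gamma$ under which no player gains by switching to a fixed strategy, and some player uses only one strategy. Her successor must then use only the unique best reply to it. Going around the cycle we find a pure equilibrium, a contradiction.

Next we need a discrete form of (8). Let $\gamma\le\gamma_0=\eta/2$ and $q_m=x_i^m/x_i$. The function $a\mapsto a^{-1}\log(1+au)$ is nonincreasing. The function $q\mapsto\log(a+b/q)$ is convex for $a,b>0$, and the $q_m$ average to one. Therefore
$$\Delta L_i\ge\frac1N\sum_m\frac1\gamma\log\Big(1-\gamma\bar\pi+\frac{\gamma\pi_i}{q_m}\Big)\ge\frac1\gamma\log(1+\gamma r_i)\ge r_i-\frac\eta2.\tag{20}$$

Let $f(t)=\max_i\log(1/x_i^N(t))$. For large $t$, Lemma 1 and $x_i\ge x_i^N/N$ give $\log(1/x_i^m)\le f+C_0N$, where $C_0\ge1$ depends only on $\beta$. Since $\sum_m1/\gamma_m\le2/\gamma_N$,
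$$-L_i(t)\le\frac{2\theta}{\gamma_N},\qquad\text{where }\theta=C_0+\frac{f(t)}N.$$
Consider the $\tau=\lceil4\theta/(\eta\gamma_N)\rceil$ rounds that start at $t$. Summing (20) and using $L_i\le0$, we see that every $r_i$ has average at most $\eta$ over these rounds. So every $x_i$ has average at least $\eta$.

By (1), $x_i^N(s+1)\ge(1-\gamma_N)x_i^N(s)+\beta\gamma_Nx_i(s)$. Moreover $(1-\gamma_N)^\tau\ge e^{-2\gamma_N\tau}\ge e^{-10\theta/\eta}$. Hence
$$x_i^N(t+\tau)\ge(1-\gamma_N)^\tau\beta\gamma_N\eta\tau\ge\beta e^{-10\theta/\eta}.$$
Take $N_0\ge20/\eta$ and put $C_3=\log(1/\beta)+10C_0/\eta$. Then
$$f(t+\tau)\le C_3+\tfrac12f(t).$$
Between $t$ and $t+\tau$, the value of $f$ is at most $f(t)+10\theta/\eta\le C_3+\frac32f(t)$. Repeating the argument on consecutive blocks of rounds gives $\limsup f\le4C_3$. So $\delta=e^{-5C_3}$ will do. $\square$

### 6.2 Behavior in the interior

**Lemma 4** *There are $C$ and $\mathcal N$ such that, for every game in $\mathcal N$, every $\lambda\in[0,1)$ and every $Y\in(1-\lambda)\operatorname{int}X$, the equation $z=T(Y+\lambda z)$ has a unique solution $z\in X$. The solution is continuously differentiable in $Y$, with derivative of norm at most $C/\sqrt{\min_iY_i}$.*

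*Proof.* Solutions correspond, through $p=Y+\lambda z$ and $z=T(p)$, to solutions $p\in X$ of
$$p-\lambda T(p)=Y.\tag{21}$$
Every such $p$ is completely mixed. It suffices to show that at every solution
$$\|(I-\lambda DT(p))^{-1}\|\le\frac{C}{\sqrt{\min_iY_i}}.\tag{22}$$
Indeed, by the implicit function theorem and the compactness of $X$, the number of solutions is then finite and locally constant in $(\lambda,Y)$. It equals one at $\lambda=0$. The bound on the derivative follows because $DT$ is bounded.

By (21), $\lambda\pi_i(p)<\bar\pi(p)$ for all $i$. If $\lambda$ is close to $1$ and the game is close to $\Gamma$, this forces $p$ to be close to the unique equilibrium of $\Gamma$. That equilibrium is regular. Hence there are $\lambda_0<1$ and $\mathcal N$ such that the inverse in (22) exists and is uniformly bounded for $\lambda\ge\lambda_0$.

Now let $\lambda\le\lambda_0$. Differentiating $T_{k1}/T_{k2}=(p_{k1}/p_{k2})(\pi_{k1}/\pi_{k2})$ gives
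$$I-\lambda DT(p)=\operatorname{diag}(d_k)\,\big(I-\operatorname{diag}(a_k)P(p)\big),$$
where $a_k=\lambda T_{k1}T_{k2}/d_k$ and
$$d_k=1-\lambda\frac{T_{k1}T_{k2}}{p_{k1}p_{k2}}=\frac{Y_{k1}}{p_{k1}}T_{k2}+\frac{Y_{k2}}{p_{k2}}T_{k1}.$$
The second expression for $d_k$ follows from (21). Since $T_i\ge\beta p_i$ and $Y_{k1}+Y_{k2}=1-\lambda$, it gives the two bounds
$$d_k\ge2\beta\sqrt{Y_{k1}Y_{k2}}\ge\beta\sqrt{2(1-\lambda_0)\min_iY_i},\qquad d_k\ge(1-\lambda_0)T_{k1}T_{k2}.$$
By the second, $0\le a_k\le1/(1-\lambda_0)$. For $\Gamma$ itself and any such numbers $a_k$, (19) shows that
$$\det\big(I-\operatorname{diag}(a_k)P\big)=1-\prod_ka_kP_{k,k-1}\ge1.$$
By compactness, this determinant is at least $1/2$ for all games near $\Gamma$, all $p\in X$ and all such $a_k$. The entries are bounded, so the inverse is bounded as well. The first bound on $d_k$ now gives (22). $\square$

*Proof of Theorem 3.* Let $E$ be any equilibrium of a game in $\mathcal N$. It is close to the equilibrium of $\Gamma$. After shrinking $\mathcal N$ and $\delta$ we may assume that $E_i>\delta$ for all $i$.

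For $m<N$, let $U_m$ be the solution given by Lemma 4 with $\lambda=m/N$, on the convex domain
$$\{Y\in(1-m/N)X:\ Y_i\ge\delta/N\text{ for all }i\}.$$
It has Lipschitz constant $B=C\sqrt{N/\delta}$. The shares are $\varepsilon=1/N$, so $20B\varepsilon\le\beta$ once $N_0$ is large.

Every state with $\min_ix_i^N\ge\delta$ is admissible. Indeed, $Y_m\ge x^N/N$ for $m<N$, and $Y_N+M_Nz_N=E/N$. So all arguments lie in the required domains, and (17) holds by uniqueness.

By Lemma 3, every interior trajectory eventually stays among these states. By Lemma 2 it converges geometrically to $\mathbf E$. These states also contain a neighborhood of $\mathbf E$, so exponential stability follows as in Theorem 2. Since $E$ was an arbitrary equilibrium, it is unique. $\square$

## 7 Conclusion

Hofbauer and Schlag (2000) showed that a second observation keeps imitators near the equilibrium of a cyclic $2\times2$ game. We have shown that one observation takes them all the way, provided that they update at unequal rates and not too often. This holds in zero-sum games of any size. With a wide enough spread of rates it also holds in cyclic games with any number of players. The information that a forecasting player would have to store is held in the differences between quick and slow imitators.

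The results have limits. The bound $\gamma_0$ in Theorem 1 depends on the game, and we do not know whether one bound serves for all zero-sum games with given strategy sets and payoff range. The rate of convergence that we prove under (15) is set by the slowest type and can be very small. For Shapley's game we have only local stability. Finally, unequal inertia does not make every equilibrium learnable: by Corollary 1, a regular equilibrium of a bimatrix game with a positive real eigenvalue stays unstable however inertia is distributed.

## Appendix

### A Proof of Lemma 2

Write $e_m=x^m-z_m$. Since $Y_{m-1}=Y_m+M_mx^m$, (17) gives
$$|z_{m-1}-z_m|\le B\varepsilon\,|e_m|.\tag{23}$$
By (15),
$$\sum_{n\le m}\gamma_n^{-1/2}\le4\gamma_m^{-1/2},\qquad\sum_{n>m}\gamma_n^{1/2}\le3\gamma_m^{1/2}.\tag{24}$$
As $z_N=E$ and $B\varepsilon\le1$, we get $|x^m-E|\le\sum_{n\ge m}|e_n|\le4\mathcal E\gamma_N^{-1/2}$. This is the first claim.

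From (23), (24) and $4B\varepsilon\le1$ we also get
$$|z_0-z_m|\le4B\varepsilon\,\mathcal E\gamma_m^{-1/2},\qquad|z_0-x^m|\le2\,\mathcal E\gamma_m^{-1/2}.$$
Let a prime denote the next round. Since $z_0=T(x)$, (2) shows that $|\Delta x^n|\le2\mathcal E\gamma_n^{1/2}$. Therefore
$$|z_m'-z_m|\le B\,|\Delta Y_m|\le B\varepsilon\sum_{n>m}|\Delta x^n|\le6B\varepsilon\,\mathcal E\gamma_m^{1/2}.$$
This holds trivially for $m=N$. Again by (2), in each coordinate
$$e_m'=(1-\gamma_m\bar\pi)\,e_m+\gamma_m\bar\pi\,(z_0-z_m)-(z_m'-z_m).$$
Using $\beta\le\bar\pi\le1$ we conclude that
$$\sqrt{\gamma_m}\,|e_m'|\le\big(1-\beta\gamma_m+10B\varepsilon\gamma_m\big)\,\mathcal E\le(1-\beta\gamma_N/2)\,\mathcal E.\qquad\square$$
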